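\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{On the Features Learned by Semi-Gradient TD:\\ A Controllability Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Which value functions can a neural network learn by temporal-difference (TD) updates when it has to find the relevant features itself? We answer this question for noisy semi-gradient TD with a two-layer network, run for $O(d)$ steps along one trajectory whose $d$-dimensional states hide an arbitrary low-dimensional Markov chain. Each bootstrap target determines an explicit subspace of the latent space. The network can acquire every latent direction in this subspace and no other, and the value function is learnable if and only if it depends on these directions alone. The proof treats the Langevin noise as a control that acts through the moving target. The criterion implies that generic $\lambda$-returns learn whatever any other target can on finite chains, and that one more step of lookahead can overcome a statistical-query barrier of any polynomial order. We also give the criterion for off-policy soft Q-learning.
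\end{abstract}

\section{Introduction}

TD learning fits a value function to a target built from the learner's own predictions \citep{sutton}. When the learner is a neural network, this target moves with the features, and the semi-gradient update need not descend any objective \citep{tvr}. Convergence theory has therefore treated the moving target as a hazard. It has been contained by keeping the network near its initialization \citep{cai,agazzi}, by a large output scale \citep{zhang}, and, in the work of \citet{settai} that prompted this paper, by weight decay and Langevin noise strong enough to dominate its motion.

These results leave open what TD achieves by learning features. \citet{settai} prove last-iterate convergence of the mean-field dynamics, but their explicit condition needs a weight decay above a fixed threshold, and the limit is biased. \citet{li} follow the emergence of quadratic features in a constructed family of problems. We know of no earlier result that determines, for a general Markov chain, which features neural TD finds within a given sample budget and whether they suffice.

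We study states $x=Uz+y\in\R^d$. Here $z\in\R^k$ is a latent Markov chain, $U$ is an unknown embedding, and $y$ is a distractor. A two-layer network is trained by noisy semi-gradient updates on $O(d)$ consecutive transitions, with $k$ fixed and $d$ large. For a subspace $E\subset\R^k$, write $z=z_E+z_{E^\perp}$. For TD(0), the decisive object is the smallest subspace $E_\star$ for which a stationary transition $(z,r,z')$ satisfies
\begin{equation}\label{eq:intro}
\E[\,r\,z_{E^\perp}\mid z_E]=0,
\qquad
\E[\,z_{E^\perp}\mid z_E,\,z'_E]=0 .
\end{equation}
Every multi-step target has its own $E_\star$. The second condition reflects bootstrapping. TD acquires the directions that are correlated with the next value of the features it already has, although it never fits a model of the transitions.

Our main contribution is an exact criterion. Whatever the width and the schedule, the network learns no latent direction outside $E_\star$ (Theorem~\ref{thm:lower}). Conversely, with small steps and a small initialization, any positive noise level makes it learn all of $E_\star$, and training the output layer then brings the last iterate to the TD fixed point over functions of $z_{E_\star}$ (Theorem~\ref{thm:upper}). Hence
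\[
V^\pi\text{ is learnable from }O(d)\text{ transitions}
\quad\Longleftrightarrow\quad
V^\pi\text{ is a function of }z_{E_\star}.
\]
This holds for finite networks and single-sample updates, and for every discount factor. It needs no reversibility, mixing rate or genericity assumption.

The criterion also ranks bootstrap targets. On a finite latent chain, a long $\lambda$-return learns whatever any other target can, for all but finitely many values of the trace parameter (Theorem~\ref{thm:trace}). Lookahead forms a strict hierarchy. For all $J$ and $m$ there is a problem that $(J+1)$-step TD solves from $O(d)$ transitions, while every statistical-query learner that sees $J$ consecutive transitions, all future rewards and the exact value needs complexity $\Omega(d^m)$ (Theorem~\ref{thm:hierarchy}). For $J=1$, every intermediate trace parameter succeeds, and both one-step and Monte Carlo methods face this barrier.

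Finally, Theorem~\ref{thm:q} gives the criterion for off-policy soft Q-learning on finite latent spaces.

\begin{table}[t]
\centering\small
\caption{Guarantees for neural TD learning. Each row refers to the setting of that work, and the settings differ. Here the arbitrary chain is the latent one, and the hidden layer is frozen at the end of training.}
\begin{tabular}{lccccc}
\toprule
& Feature & Last & Sampled & Arbitrary & Necessary and\\
& learning & iterate & updates & chain & sufficient condition\\
\midrule
\citet{cai} & -- & -- & \checkmark & \checkmark & --\\
\citet{zhang} & \checkmark & -- & \checkmark & \checkmark & --\\
\citet{settai} & \checkmark & \checkmark & -- & \checkmark & --\\
\citet{li} & \checkmark & \checkmark & \checkmark & -- & --\\
\textbf{This paper} & \checkmark & \checkmark & \checkmark & \checkmark & \checkmark\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Additional related work.}
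The closest result in supervised learning is the merged-staircase theorem of \citet{abbe}, which gives a necessary and generically sufficient condition for learning a sparse Boolean function from $O(d)$ samples. We borrow from it the $O(d)$ formulation, the passage to latent dynamics, and the layer-wise reduction to a nonvanishing determinant. \citet{joshi} treat other losses, and \citet{dandi} and \citet{troiani} describe growing chains of subspaces for Gaussian inputs. In these works the regression target is fixed. \citet{lelan} show that TD and Monte Carlo select different representations when the features are unconstrained, and \citet{dabney} view changing value functions as auxiliary tasks. Condition~\eqref{eq:intro} resembles a first-moment version of self-predictive abstraction \citep{ni}. Our proof adapts the Lie-algebraic approach to analytic control systems \citep{sussmann} and the idea of the support theorem \citep{stroock}.

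\section{Problem Setting}

\subsection{Notation}

The Euclidean norm is $|\cdot|$. The stationary law of the latent state is $\mu$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ of the stationary law. For a subspace $E\subset\R^k$, we let $\F_E\subset L^2(\mu)$ be the space of functions of the orthogonal projection $z_E$. The symbol $o_P(1)$ denotes convergence to zero in probability as $d\to\infty$.

\subsection{Reinforcement Learning Setup}

A fixed policy $\pi$ acts in a latent Markov decision process with states in $\mathcal Z\subset\R^k$, rewards in $[0,1]$ and discount factor $\gamma\in(0,1)$. It generates a trajectory $(z_n,a_n,r_n)_{n\ge0}$. Let $P$ be the transition operator of $(z_n)$ and let $\bar r(z)=\E[r_0\mid z_0=z]$. The value function is $V^\pi=(I-\gamma P)^{-1}\bar r$. In place of $z_n$, the learner observes
\[
x_n=Uz_n+y_n\in\R^d,\qquad U^\top U=I_k,\qquad U^\top y_n=0 .
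\]
Functions of $z$ are regarded as functions of $x$ through $z=U^\top x$.

\subsection{Semi-Gradient TD}

A \emph{target} consists of weights $\omega_1,\dots,\omega_H\ge0$ with $\bar\omega:=\sum_j\omega_j<1$, and a label $R_n$ that is a fixed bounded measurable function of the latent trajectory from time $n$ on. We require
\[
\E[R_0\mid z_0]=AV^\pi(z_0),\qquad A:=I-\sum_{j=1}^H\omega_jP^j .
\]
The TD error of a predictor $V$ is
\begin{equation}\label{eq:delta}
\delta_n=R_n+\sum_{j=1}^H\omega_jV(x_{n+j})-V(x_n).
\end{equation}
The main example is the $\lambda$-return truncated at horizon $H$. We write its trace parameter as $\ell\in[0,1]$ and keep $\lambda$ for weight decay. It has
\[
\delta_n=\sum_{j<H}(\gamma\ell)^j\bigl(r_{n+j}+\gamma V(x_{n+j+1})-V(x_{n+j})\bigr),
\qquad
A=\sum_{j<H}(\gamma\ell P)^j(I-\gamma P).
\]
The case $\ell=0$ is TD(0), and $\ell=1$ is $H$-step TD. Monte Carlo regression is the target with $H=0$ and $R_n=\sum_j\gamma^jr_{n+j}$.

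\subsection{Two-Layer Networks and Noisy Updates}

With $\sigma=\tanh$ and $\theta=(c_i,b_i,w_i)_{i\le M}$, the network is
\[
V(x;\theta)=\frac1M\sum_{i=1}^Mc_i\,\sigma(w_i\cdot x+b_i).
\]
Fix $h>0$, $\kappa\ge0$ and $T>0$. We initialize $c_i,b_i\sim\mathcal N(0,1)$ and $w_i\sim\mathcal N(0,\kappa^2I/d)$ independently, and take $N=\lfloor T/\eta\rfloor=O(d)$ steps of size $\eta=h/d$. Step $n$ evaluates \eqref{eq:delta} at $V(\cdot;\theta_n)$ and performs
\begin{equation}\label{eq:alg}
\begin{aligned}
c_i&\leftarrow c_i+\eta\,\bigl(\delta_n\sigma(w_i\cdot x_n+b_i)-\lambda c_i\bigr)+\sqrt{2\tau\eta}\;\xi_{i,n},\\
b_i&\leftarrow b_i+\eta\,\bigl(\alpha\,\delta_nc_i\sigma'(w_i\cdot x_n+b_i)-\lambda b_i\bigr)+\sqrt{2\tau\eta}\;\xi'_{i,n},\\
w_i&\leftarrow w_i+\eta\,\bigl(\alpha\,\delta_nc_i\sigma'(w_i\cdot x_n+b_i)\,x_n-\lambda w_i\bigr)+\kappa\sqrt{2\tau\eta/d}\;\xi''_{i,n},
\end{aligned}
\end{equation}
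with independent standard Gaussian noise. A \emph{schedule} specifies the hidden-layer rate $\alpha$, the weight decay $\lambda$ and the temperature $\tau$ as nonnegative step functions of $t=n\eta\in[0,T]$.

For $\alpha=1$, this is a single-sample form of the noisy update of \citet{settai}, with two changes. The output weight enters linearly, and the noise on each parameter is scaled like its initialization, so that it perturbs the preactivations by an amount independent of $d$.

\subsection{Latent Dynamics}

Put $u_i=U^\top w_i$, $v_i=w_i-Uu_i$ and $\vartheta_i=(c_i,b_i,u_i)$. Dropping $v_i$ and averaging over the data leads to
\begin{equation}\label{eq:sde}
\begin{aligned}
dc_i&=\bigl(\langle A(V^\pi-V_\vartheta),\sigma_i\rangle-\lambda c_i\bigr)dt+\sqrt{2\tau}\,dB_i,\\
db_i&=\bigl(\alpha c_i\langle A(V^\pi-V_\vartheta),\sigma_i'\rangle-\lambda b_i\bigr)dt+\sqrt{2\tau}\,dB_i',\\
du_i&=\bigl(\alpha c_i\,\E[A(V^\pi-V_\vartheta)(z)\,\sigma_i'(z)\,z]-\lambda u_i\bigr)dt,\qquad u_i(0)=0 .
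\end{aligned}
\end{equation}
Here $\sigma_i(z)=\sigma(u_i\cdot z+b_i)$, $\sigma_i'(z)=\sigma'(u_i\cdot z+b_i)$, $V_\vartheta=M^{-1}\sum_ic_i\sigma_i$, and $B_i,B_i'$ are independent Brownian motions. No noise acts on the $u_i$, so they can leave the origin only through the TD error.

\section{Main Assumptions and Preliminary Results}

The following two assumptions are in force throughout.

\begin{assumption}[Latent chain]\label{as:latent}
The latent trajectory is stationary and ergodic, $\mathcal Z$ is bounded, and $\E[zz^\top]$ is invertible. The latent problem and the target do not depend on $d$.
\end{assumption}

\begin{assumption}[Distractors]\label{as:noise}
The $y_n$ are i.i.d.\ and independent of the latent trajectory, with $\E y_n=0$ and $\E[y_ny_n^\top]\preceq I$.
\end{assumption}

Invertibility can always be arranged by reducing $k$. When $\mathcal Z$ is finite, we take it to be the support of $\mu$. All our estimates are uniform in $U$ and in the law of the distractors.

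\begin{definition}\label{def:inv}
A subspace $E\subset\R^k$ is \emph{invariant} for the target if
\begin{equation}\label{eq:inv}
\E\bigl[A(V^\pi-f)(z)\,\psi(z)\,z\bigr]\in E\qquad\text{for all }f,\psi\in\F_E .
\end{equation}
\end{definition}

\begin{proposition}[Smallest invariant subspace]\label{prop:inv}
There is a smallest invariant subspace $E_\star$. It is reached from $E=\{0\}$ in at most $k$ rounds, each of which adds to $E$ the vectors in \eqref{eq:inv}. Every invariant $E$ satisfies
\begin{equation}\label{eq:centered}
\E[\psi(z)z]\in E\qquad\text{for all }\psi\in\F_E .
\end{equation}
For TD(0), invariance is equivalent to \eqref{eq:intro}.
\end{proposition}

\begin{proposition}[TD fixed points; cf.\ \citealp{tvr}]\label{prop:gal}
Every closed subspace $\mathcal V\subset L^2(\mu)$ contains a unique $V_{\mathcal V}$ with $A(V^\pi-V_{\mathcal V})\perp\mathcal V$. If $\mathcal V\subset\mathcal V'$, then
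\[
\|V_{\mathcal V}-V_{\mathcal V'}\|\le\frac{1+\bar\omega}{1-\bar\omega}\dist(V_{\mathcal V'},\mathcal V).
\]
\end{proposition}

Let $V_\star$ be the fixed point for $\mathcal V=\F_{E_\star}$, and let $\Delta_\star=\dist(V^\pi,\F_{E_\star})$. Taking $\mathcal V'=L^2(\mu)$ gives $\|V_\star-V^\pi\|\le\frac{1+\bar\omega}{1-\bar\omega}\Delta_\star$.

\section{Main Results}

\subsection{Policy Evaluation}

We begin with the obstruction. It holds at every width, and so covers the mean-field regime.

\begin{theorem}[Nothing outside $E_\star$ is learned]\label{thm:lower}
Fix any $T,h,\kappa$ and any schedule, and let the width $M=M(d)$ be arbitrary. Then
\[
\max_{n\le N}\frac1M\sum_{i=1}^M\dist(u_{i,n},E_\star)=o_P(1),
\qquad
\min_{n\le N}\|V(\cdot;\theta_n)-V^\pi\|\ge\Delta_\star-o_P(1).
\]
\end{theorem}

The converse rests on two lemmas. The first reduces the algorithm to the latent dynamics.

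\begin{lemma}[Tracking]\label{lem:track}
Fix $M$, $T$ and a schedule. The processes \eqref{eq:alg} and \eqref{eq:sde} can be coupled so that, for every $\epsilon>0$,
\[
\lim_{h,\kappa\to0}\ \limsup_{d\to\infty}\ \PP\Bigl(|\vartheta_N-\vartheta(T)|+\sum_i|v_{i,N}|>\epsilon\Bigr)=0 .
\]
\end{lemma}

The second is the main step of the paper. It says that noise on the output weights and biases puts the neurons in general position throughout $E_\star$.

\begin{lemma}[The neurons fill $E_\star$]\label{lem:fill}
Consider \eqref{eq:sde} with $M\ge k+2$, $\alpha=1$ and constants $\lambda\ge0$, $\tau>0$. Let $t>0$. Then every $u_i(t)$ lies in $E_\star$. For every real-analytic function $D\not\equiv0$ on $(E_\star\times\R)^M$,
\[
D\bigl((u_i(t),b_i(t))_{i\le M}\bigr)\ne0\quad\text{almost surely}.
\]
In particular, $\spn\{u_1(t),\dots,u_M(t)\}=E_\star$ almost surely.
\end{lemma}

The proof uses no Lyapunov function. The noise can steer $(c,b)$ along any path, so each neuron can write an arbitrary ridge function into the TD error seen by the others. Lie brackets of these interactions generate all elementary column operations on the weight matrix $(u_1,\dots,u_M)$. This step relies on the positivity of $A$ under on-policy sampling, the same property that makes linear TD converge.

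To read out the value function, we use three stages of durations $T_1,T_2,T_3$ with
\[
(\alpha,\lambda,\tau)=(1,\lambda_0,\tau_0),\qquad(0,1,0),\qquad(0,0,0).
\]
The first trains both layers, the second shrinks the hidden layer, and the third is linear TD on the learned features.

\begin{theorem}[The last iterate reaches $V_\star$]\label{thm:upper}
Fix any $T_1>0$, $\lambda_0\ge0$, $\tau_0>0$ and $\epsilon>0$. For every sufficiently large $M$ there are $T_2,T_3$ and $h_0>0$, all independent of $d$, such that for $0<h\le h_0$, $0\le\kappa\le h_0$ and all sufficiently large $d$,
\[
\PP\bigl(\|V(\cdot;\theta_N)-V_\star\|\le\epsilon\bigr)\ge1-\epsilon .
\]
If $\mathcal Z$ is finite, one can take any $M\ge\max\{k+2,|\mathcal Z|\}$ and $T_2=0$.
\end{theorem}

Say that a target \emph{learns $V^\pi$ from $O(d)$ transitions} if, for every $\epsilon>0$, some choice of $T,h,\kappa$, schedule and widths gives $\|V(\cdot;\theta_N)-V^\pi\|\le\epsilon$ with probability at least $1-\epsilon$ for all large $d$. The two theorems give the criterion.

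\begin{corollary}[Exact criterion]\label{cor}
A target learns $V^\pi$ from $O(d)$ transitions if and only if $V^\pi\in\F_{E_\star}$.
\end{corollary}

For example, let $\mathcal Z$ be finite. For TD(0), $E_\star$ contains $\E[\bar r(z)z]$. This vector separates the points of $\mathcal Z$ unless $\bar r$ lies in one of finitely many hyperplanes, so TD(0) succeeds for generic rewards. For structured problems the choice of target matters.

\subsection{Comparison of Bootstrap Targets}

\begin{theorem}[Generic traces dominate all targets]\label{thm:trace}
Let $\mathcal Z$ be finite and $H\ge|\mathcal Z|$. For all but finitely many $\ell\in[0,1]$, the space $\F_{E_\star}$ of the truncated return with trace $\ell$ contains the space $\F_{E_\star}$ of every target, including Monte Carlo regression.
\end{theorem}

The exceptional values cannot be removed, and the next theorem shows that the failures are not specific to \eqref{eq:alg}. A \emph{statistical-query learner} \citep{kearns} adaptively chooses functions of a sample with values in $[-1,1]$. For each one it receives the expectation, up to an adversarial error of at most a tolerance $\varsigma$. A \emph{$J$-window sample} is
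\[
\bigl(x_0,\dots,x_J,\ (a_n,r_n)_{n\ge0},\ V^\pi(x_0)\bigr).
\]
It contains the data used by Monte Carlo methods, by regression on exact values, and by any model-free or model-based method that looks at $J$ consecutive transitions.

\begin{theorem}[Lookahead hierarchy]\label{thm:hierarchy}
For all integers $J\ge0$ and $m\ge2$ and every $\gamma\in(0,1)$, there is a finite latent problem, with a random coordinate embedding $U$ and uniform $\pm1$ distractors, for which the following hold.
\begin{enumerate}
\item[(a)] Every target with $\omega_{J+1}>0$ learns $V^\pi$ from $O(d)$ transitions. This includes $(J+1)$-step TD and all truncated returns with $0<\ell<1$ and $H>J$.
\item[(b)] Let a learner make $n_q$ statistical queries of tolerance $\varsigma$ to $J$-window samples and output $\widehat V$. For a suitable oracle and a constant $C=C(J,m,\gamma)$,
\[
\PP\bigl(\|\widehat V-V^\pi\|\le\gamma/7\bigr)\le C\,(1+n_q\varsigma^{-2})\,d^{-m}.
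\]
\end{enumerate}
\end{theorem}

The algorithm in (a) uses $O(d^2)$ arithmetic operations, whatever the exponent $m$ in (b).

\subsection{Extension to Soft Q-Learning}

Let $\mathcal Z$ and the action set $\mathcal A$ be finite. The data now come from a behavior policy that depends on the latent state and gives every pair $(z,a)$ positive stationary probability. Each neuron has one output weight per action, and
\[
Q(x,a;\theta)=\frac1M\sum_ic_i(a)\sigma(w_i\cdot x+b_i),\qquad
\delta_n=r_n+\gamma\beta\log\sum_ae^{Q(x_{n+1},a)/\beta}-Q(x_n,a_n),
\]
where $\beta>0$. In \eqref{eq:alg}, the terms containing $\delta_n$ use and update only the entry $c_i(a_n)$. Decay and noise act on all entries. Let $\mathcal T_\beta$ be the corresponding soft Bellman operator on the latent space, with fixed point $Q^*_\beta$.

Let $E^Q_\star$ be the smallest subspace $E$ for which a stationary transition $(z,a,r,z')$ satisfies
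\begin{equation}\label{eq:qinv}
\E[\,r\,z_{E^\perp}\mid z_E,a]=0,\qquad\E[\,z_{E^\perp}\mid z_E,a,z'_E]=0 .
\end{equation}
Let $\Pi_\star$ be conditional expectation given $(z_{E_\star^Q},a)$. The map $\Pi_\star\mathcal T_\beta$ is a $\gamma$-contraction in the sup norm. Call its fixed point $Q_\star$.

The first stage of training is as before. The final stage has $(\alpha,\lambda,\tau)=(0,0,0)$ and consists of $n_p$ periods of duration $T_p$. Within a period, the bootstrap term uses the output weights from the start of that period.

\begin{theorem}[Criterion for soft Q-learning]\label{thm:q}
Theorem~\ref{thm:lower} holds with $E_\star^Q$, $Q^*_\beta$ and $\|Q^*_\beta-\Pi_\star Q^*_\beta\|$ in place of $E_\star$, $V^\pi$ and $\Delta_\star$. Conversely, fix $T_1,\tau_0,\epsilon>0$, $\lambda_0\ge0$ and $M\ge\max\{k+2,|\mathcal Z|\}$. There are $n_p,T_p,h_0$ such that, for $h,\kappa\le h_0$ and all large $d$,
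\[
\PP\bigl(\|Q(\cdot\,;\theta_N)-Q_\star\|\le\epsilon\bigr)\ge1-\epsilon .
\]
Thus $Q^*_\beta$ is learnable from $O(d)$ transitions if and only if it is a function of $(z_{E_\star^Q},a)$.
\end{theorem}

\section{Illustration}\label{sec:example}

The problem behind Theorem~\ref{thm:hierarchy} is a shift register in which each bit is hidden in a parity for $J$ steps at a time. All coordinates of $z$ are $\pm1$. Three of them, $p,q,o$, are called visible. Put $\Lambda=m(J+1)$ and split the other coordinates into disjoint groups indexed by $0\le j<\Lambda$. Group $j$ is a single coordinate if $J+1$ divides $j$, and a block of $m$ coordinates otherwise. Let $\phi_j$ be the product of the coordinates in group $j$, and set
\[
\phi_\Lambda=pq,\qquad g_i=\phi_{\Lambda-i(J+1)}\quad(0\le i\le m),\qquad\chi=p\,g_1\cdots g_m .
\]
So $g_0=pq$, and $g_1,\dots,g_m$ are single coordinates. Given $z$, the next state $z'$ is uniform subject to
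\begin{equation}\label{eq:chain}
\phi_{j+1}(z')=\phi_j(z)\quad(0\le j<\Lambda),\qquad o(z')=\chi(z).
\end{equation}
There are three actions, which do not affect the transition. They pay $(1+p)/2$, $(1+q)/2$ and $(1+o)/2$, and the policy chooses them with probabilities $1/7$, $2/7$ and $4/7$. Since $Pp=Pq=P\chi=0$ and $Po=\chi$,
\begin{equation}\label{eq:value}
V^\pi=\frac1{2(1-\gamma)}+\frac{p+2q+4o}{14}+\frac{2\gamma}7\chi .
\end{equation}

The hard part of $V^\pi$ is the parity $\chi$. The product $pq$ appears in neither the reward nor the value function. However, once the network has found $p$ and $q$, its own errors contain $pq$. Bootstrapping over $J+1$ steps turns this error into the single coordinate $P^{J+1}(pq)=g_1$. In the same way $g_1$ exposes $g_2$, and so on, until $\chi$ can be represented.

\section{Conclusion}

With $O(d)$ transitions, the features available to noisy semi-gradient TD are exactly those of the smallest invariant subspace of its target. The motion of the target, which stability analyses must suppress, can make this subspace much larger than the one available to regression.

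\paragraph{Scope and limitations.}
The constants in Theorems~\ref{thm:upper} and~\ref{thm:q} are independent of $d$, but they are not explicit and may be very large in $k$ and $1/\epsilon$. The features are learned with both layers moving, while the value guarantee freezes the hidden layer afterwards. We do not prove convergence under constant hyperparameters. Theorem~\ref{thm:lower} excludes linear sample size but not $d\log d$. Theorem~\ref{thm:hierarchy}(b), like all statistical-query bounds, does not cover algorithms that exploit individual samples, such as Gaussian elimination. Temporally correlated distractors are covered only when they have bounded dimension and are included in $z$.

\appendix

\section{Proofs of the Preliminary Results}

\begin{proof}[Proof of Proposition~\ref{prop:inv}]
If $E\subset E'$, then $\F_E\subset\F_{E'}$. By induction, every round stays inside every invariant subspace. The dimension grows until an invariant subspace is reached, and this subspace is therefore the smallest.

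Subtracting \eqref{eq:inv} with $f=1$ from \eqref{eq:inv} with $f=0$ gives \eqref{eq:centered}, because $A1=1-\bar\omega$. Equivalently, $\E[z_{E^\perp}\mid z_E]=0$. This also follows from \eqref{eq:intro}. Given this identity, invariance for TD(0) says that $\E[r\psi(z)z_{E^\perp}]$ and $\E[f(z')\psi(z)z_{E^\perp}]$ vanish for all $f,\psi\in\F_E$. That is \eqref{eq:intro}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gal}]
Stationarity gives $\|P\|\le1$, so
\begin{equation}\label{eq:coercive}
\|A\|\le1+\bar\omega,\qquad\langle f,Af\rangle\ge(1-\bar\omega)\|f\|^2 .
\end{equation}
The Lax--Milgram theorem gives $V_{\mathcal V}$. For $e=V_{\mathcal V'}-V_{\mathcal V}$ we have $Ae\perp\mathcal V$. Hence $(1-\bar\omega)\|e\|^2\le\langle Ae,V_{\mathcal V'}-f\rangle$ for every $f\in\mathcal V$, and the bound follows.
\end{proof}

We also need a standard density property \citep[cf.][]{pinkus}.

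\begin{lemma}\label{lem:dense}
The translates $\sigma(\cdot+b)$ have dense span in $C^1(I)$ for every compact interval $I$. Each of the families $\{\sigma(u\cdot z+b)\}$ and $\{\sigma'(u\cdot z+b)\}$, with $u\in E$ and $b\in\R$, has dense span in $\F_E$.
\end{lemma}

\begin{proof}
A functional on $C^1(I)$ that kills all translates defines a compactly supported distribution whose convolution with the even function $\sigma'$ vanishes. Its Fourier transform is entire, and that of $\sigma'$ is nonzero near the origin. So the functional is zero. Consequently both closed spans contain every power $(u\cdot z)^j$ with $u\in E$, hence every polynomial in $z_E$. These are dense in $\F_E$ because $\mathcal Z$ is bounded.
\end{proof}

\section{Proofs for Policy Evaluation}

\subsection{A Priori Bounds and Averaging}\label{app:avg}

In this subsection, $C$ depends on the latent problem, the target, the schedule, $T$, and upper bounds on $h$ and $\kappa$. It does not depend on $d$ or $M$. We take $d$ large enough that $\eta\lambda\le1$.

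Let $\Xi_{i,n}$ be the sum of the Langevin terms added to $\vartheta_i$ before step $n$, and put
\[
\Gamma_i=1+|\vartheta_{i,0}|+\max_{n\le N}|\Xi_{i,n}|,\qquad
\bar\Gamma=\frac1M\sum_i\Gamma_i,\qquad K_i=C\bar\Gamma(\Gamma_i+\bar\Gamma).
\]
The $\Gamma_i$ have Gaussian tails uniformly in $d$, so all moments of $K_i$ are bounded uniformly in $d$ and $M$. Let $\mathcal G$ be the $\sigma$-field generated by the whole latent trajectory, $\vartheta_0$ and $\Xi$. The distractors, and the initial values and Langevin terms of the $v_i$, are independent of $\mathcal G$.

For a sample $\zeta=(R,z_0,\dots,z_H)$, $\mathbf y=(y_0,\dots,y_H)$, the semi-gradient for $\vartheta_i$ is
\[
G_i(\theta;\zeta,\mathbf y)=\delta\cdot\bigl(\sigma(s_i),\ c_i\sigma'(s_i),\ c_i\sigma'(s_i)z_0\bigr),
\qquad s_i=u_i\cdot z_0+v_i\cdot y_0+b_i .
\]
Let $\bar G_i(\theta)$ be its mean over a fresh stationary sample. Step $n$ uses the sample $(\zeta_n,\mathbf y_n)$ that starts at time $n$.

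We have $|\delta|\le C(1+M^{-1}\sum_j|c_j|)$ for every sample. Apply Gronwall's inequality first to this average and then to each neuron. For $n\le N$ this gives
\begin{equation}\label{eq:bounds}
|\delta|\le C\bar\Gamma,\qquad|c_{i,n}|\le C(\Gamma_i+\bar\Gamma),\qquad|\vartheta_{i,n}|\le K_i,\qquad|G_i(\theta_n;\cdot)|\le K_i .
\end{equation}
For parameters obeying these bounds, boundedness of $\sigma,\sigma',\sigma''$ gives
\begin{equation}\label{eq:lip}
\begin{gathered}
|G_i(\theta;\zeta,\mathbf y)-G_i(\theta';\zeta,\mathbf y')|\le K_i\Bigl(\Delta_i+\frac1M\sum_jK_j\Delta_j\Bigr),\\
\Delta_j=|\vartheta_j-\vartheta'_j|+\sum_{l=0}^H|v_j\cdot y_l-v_j'\cdot y'_l| .
\end{gathered}
\end{equation}
Similarly, $G_i$ is Lipschitz in $\zeta$ with constant $K_i'=CK_i(K_i+M^{-1}\sum_jK_j^2)$.

The distractor weights satisfy
\begin{equation}\label{eq:v}
v_{j,n+1}=(1-\eta\lambda)v_{j,n}+\eta\,\mathsf g_{j,n}\,y_n+\text{(Langevin term)},
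\end{equation}
where $\mathsf g_{j,n}$ is $\alpha$ times the second component of $G_j$, so that $|\mathsf g_{j,n}|\le CK_j$. Let $y$ be $y_{n'}$ for some $n'>n$, or a fresh copy. Write $\|\cdot\|_{\mathcal G}$ for the conditional $L^2$ norm. For $l\le n$, Assumption~\ref{as:noise} gives $\|y_l\cdot y\|_{\mathcal G}\le\sqrt d$. Unrolling \eqref{eq:v} then gives the crude bound $\|v_{j,n}\cdot y\|_{\mathcal G}\le CK_j\sqrt d$. Substituting this into \eqref{eq:v} and using $\eta=h/d$, we get
\begin{equation}\label{eq:slow}
\|(v_{j,n+1}-v_{j,n})\cdot y\|_{\mathcal G}\le CK_jd^{-1/2}.
\end{equation}
This argument allows $\mathsf g_{j,l}$ to depend on $y$. We also have $\E|\vartheta_{j,n+1}-\vartheta_{j,n}|^2\le C/d$.

\begin{lemma}[Averaging]\label{lem:avg}
Let $\varepsilon_i=\max_{n\le N}\bigl|\eta\sum_{l<n}\bigl(G_i(\theta_l;\zeta_l,\mathbf y_l)-\bar G_i(\theta_l)\bigr)\bigr|$. Then $\E\varepsilon_i^2\to0$ as $d\to\infty$, uniformly in $i$ and $M$.
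\end{lemma}

\begin{proof}
Since $\varepsilon_i\le2TK_i$, convergence in $L^1$ suffices. Cut time into blocks of a fixed length $n_0$. An incomplete block contributes at most $2n_0\eta K_i$.

For a block starting at $n$, put $\theta^*=\theta_{(n-H)^+}$. This parameter does not depend on $y_n,y_{n+1},\dots$. By \eqref{eq:lip}, \eqref{eq:slow} and Cauchy--Schwarz, replacing $\theta_l$ by $\theta^*$ changes each summand in the block by at most $C(n_0+H)d^{-1/2}$ in $L^1$.

Given $\mathcal G$ and $\theta^*$, the vectors $G_i(\theta^*;\zeta_l,\mathbf y_l)$ are bounded by $K_i$, and they are independent when their indices differ by more than $H$. Their block average is therefore within $Cn_0^{-1/2}$ in $L^1$ of the block average of $\varphi(\zeta_l)$, where $\varphi(\zeta)=\E_{\mathbf y}G_i(\theta^*;\zeta,\mathbf y)$.

The function $\varphi$ is $K_i'$-Lipschitz, and its integral against the law of $\zeta_0$ is $\bar G_i(\theta^*)$. The remaining error is thus at most $K'_i\mathcal W_{n_0}$, where $\mathcal W_{n_0}$ is the $1$-Wasserstein distance between that law and the empirical law of the block. By stationarity, the law of $\mathcal W_{n_0}$ is the same for every block. By the ergodic theorem and boundedness of $\zeta$, $\E\mathcal W_{n_0}^2\to0$ as $n_0\to\infty$. Summing over blocks gives
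\[
\limsup_{d\to\infty}\ \sup_{i,M}\E\varepsilon_i\le C\bigl(n_0^{-1/2}+(\E\mathcal W_{n_0}^2)^{1/2}\bigr).
\]
Now let $n_0\to\infty$.
\end{proof}

Since $\alpha$ is a step function, the same sums weighted by $\alpha$ are bounded by $C\varepsilon_i$.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Write $E=E_\star$. Let $\theta^\circ$ be $\theta$ with each $u_i$ replaced by its projection on $E$. We claim that the $u$-component of $\bar G_i(\theta^\circ)$ lies in $E$. The functions $f_y(z)=V(Uz+y;\theta^\circ)$ and $\bar f=\E_yf_y$ belong to $\F_E$, and
\[
\E[\delta\mid z_0,y_0]=\bigl(A(V^\pi-\bar f)+\bar f-f_{y_0}\bigr)(z_0).
\]
For fixed $y_0$, the factor $c_i\sigma'(s_i)$ also belongs to $\F_E$. The claim follows from \eqref{eq:inv} and \eqref{eq:centered}.

Put $\rho_{i,n}=\dist(u_{i,n},E)$ and $\bar\rho_n=M^{-1}\sum_j\Gamma_j\rho_{j,n}$. Work on the event $\bar\Gamma\le\Gamma_*$ and let $C$ depend on $\Gamma_*$, so that $K_i\le C\Gamma_i$. Project the update of $u_i$ on $E^\perp$, and compare $\bar G_i(\theta)$ with $\bar G_i(\theta^\circ)$ by \eqref{eq:lip}. This gives
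\[
\rho_{i,n}\le\varepsilon_i'+C\Gamma_i\,\eta\sum_{l<n}(\rho_{i,l}+\bar\rho_l).
\]
Here $\varepsilon_i'$ collects $C\varepsilon_i$, $|u_{i,0}|$ and the accumulated Langevin noise in $u_i$. The last two are $O(d^{-1/2})$ in $L^2$, so $\varepsilon'_i\to0$ in $L^2$, uniformly in $i$ and $M$. Gronwall's inequality gives $\rho_{i,n}\le e^{C\Gamma_i}(\varepsilon'_i+C\Gamma_i\eta\sum_{l<n}\bar\rho_l)$. Averaging with weights $\Gamma_i$,
\[
\bar\rho_n\le X+Y\eta\sum_{l<n}\bar\rho_l,\qquad
X=\frac1M\sum_i\Gamma_ie^{C\Gamma_i}\varepsilon_i',\qquad
Y=\frac CM\sum_i\Gamma_i^2e^{C\Gamma_i}.
\]
The Gaussian tails of $\Gamma_i$ give $\E X\to0$ and $\E Y\le C$. Hence $\max_n\bar\rho_n\le Xe^{TY}=o_P(1)$ on this event. The event has probability at least $1-\E\Gamma_1/\Gamma_*$, and $\Gamma_*$ is arbitrary. Since $\Gamma_i\ge1$, the first assertion follows.

For the second, $\sup_x|V(x;\theta_n)-V(x;\theta_n^\circ)|\le C\bar\rho_n$ on the same event. Jensen's inequality gives $\|V(\cdot;\theta_n^\circ)-V^\pi\|\ge\|\bar f-V^\pi\|\ge\Delta_\star$. \qed

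\subsection{Proof of Lemma~\ref{lem:track}}\label{app:track}

The drift of \eqref{eq:sde} is Lipschitz on sets where $c$ is bounded, and the drift of $c$ grows at most linearly in $c$. So \eqref{eq:sde} has a unique global solution for every continuous driving path. Couple it to \eqref{eq:alg} by using the same initial $(c,b)$ and taking $\sqrt\eta\,\xi_{i,n}$ and $\sqrt\eta\,\xi'_{i,n}$ to be the increments of $B_i$ and $B_i'$.

Let $h,\kappa\le1$. Work on the $\mathcal G$-measurable event $\max_i\Gamma_i\le\Gamma_*$, and let $C$ depend on $\Gamma_*$ and $M$. Put
\[
\Sigma_n=\max_{l\le n}\E\Bigl[\sum_j|v_{j,l}|^2\Bigm|\mathcal G\Bigr],\qquad
\iota=d^{-1/2}+\max_{j,n}|\Xi_{j,n+1}-\Xi_{j,n}| .
\]
Then $\iota=o_P(1)$, and $\iota\le C$ on our event. Squaring \eqref{eq:v} and using $\eta^2\E|y_n|^2\le\eta h$ gives
\[
\E[|v_{j,n+1}|^2\mid\mathcal G]\le\E[|v_{j,n}|^2\mid\mathcal G]+2\eta\bigl|\E[\mathsf g_{j,n}\,v_{j,n}\cdot y_n\mid\mathcal G]\bigr|+C\eta(h+\kappa^2).
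\]

Let $\theta^*=\theta_{(n-H)^+}$, and let $\mathsf g^*$ be $\mathsf g_{j,n}$ recomputed at $\theta^*$ with $\mathbf y=0$. Given $\mathcal G$, the pair $(\theta^*,\mathsf g^*)$ is independent of $\mathbf y_n$. Therefore
\[
\E[\mathsf g^*v_j^*\cdot y_n\mid\mathcal G]=0,\qquad\|v_i^*\cdot y_{n+l}\|_{\mathcal G}\le\Sigma_n^{1/2}\quad(i\le M,\ 0\le l\le H).
\]
By \eqref{eq:slow}, $\|(v_{j,n}-v_j^*)\cdot y_n\|_{\mathcal G}\le C\iota$. By \eqref{eq:lip} and \eqref{eq:slow}, $\|\mathsf g_{j,n}-\mathsf g^*\|_{\mathcal G}\le C(\Sigma_n^{1/2}+\iota)$. The cross term is thus at most $C\eta(\Sigma_n+\iota)$, and
\[
\Sigma_{n+1}\le(1+C\eta)\Sigma_n+C\eta(h+\kappa^2+\iota).
\]
Since $\Sigma_0\le M\kappa^2$, we obtain $\Sigma_N\le C(h+\kappa^2+\iota)$.

At $v=0$, $\bar G_i$ gives the TD drift in \eqref{eq:sde}. By \eqref{eq:lip}, setting $v=0$ changes $\bar G_i$ by at most $C\sum_j|v_j|$. The initial conditions and accumulated noises of the two processes differ by $o_P(1)$, uniformly in time. If also $\sup_t|c(t)|\le\Gamma_*$, then Lemma~\ref{lem:avg} and Gronwall's inequality give
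\[
|\vartheta_N-\vartheta(T)|\le o_P(1)+C\eta\sum_{n<N}\sum_j|v_{j,n}| .
\]
Apply Markov's inequality with the bound on $\Sigma_N$. Then let $d\to\infty$, next $h,\kappa\to0$, and finally $\Gamma_*\to\infty$. \qed

\subsection{Proof of Lemma~\ref{lem:fill}}

If all $u_j$ lie in $E_\star$, then so does the drift of each $u_i$, by \eqref{eq:inv}. Uniqueness gives $u_i(t)\in E_\star$.

\paragraph{Step 1: the control system.}
Let $W=(u_1,\dots,u_M)\in\R^{k\times M}$. For fixed $c,b\in\R^M$, let $X_{c,b}(W)$ be the drift of $W$ in \eqref{eq:sde}. This vector field is globally Lipschitz. It is real-analytic because $\mathcal Z$ is bounded and $\tanh$ is holomorphic on a strip.

Let $\mathcal R$ be the set of points reachable from $W=0$ in time less than $t$ with piecewise constant $(c,b)$. Let $\mathcal I$ be the set of real-analytic functions on $\R^{k\times M}$ that vanish on $\mathcal R$, and let $\mathcal N\supset\mathcal R$ be their common zero set. Let $\mathfrak g$ be the set of analytic vector fields $X$ with $X\mathcal I\subset\mathcal I$, where $XF$ is the derivative of $F$ along $X$. We use three facts.
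\begin{enumerate}
\item[(i)] $\mathfrak g$ is a Lie algebra. It contains every analytic field that is a pointwise limit of its elements, since the condition $XF(W)=0$ passes to the limit at each $W\in\mathcal R$.
\item[(ii)] $X_{c,b}\in\mathfrak g$, because its trajectory from a point of $\mathcal R$ stays in $\mathcal R$ for a short time.
\item[(iii)] The flow of any $X\in\mathfrak g$ preserves $\mathcal N$. Indeed, for $F\in\mathcal I$ and $W\in\mathcal N$, the value of $F$ along the trajectory is analytic in time, and all its derivatives $X^jF(W)$ at time zero vanish.
\end{enumerate}

\paragraph{Step 2: $\mathcal N$ is invariant under column operations.}
The field $X_{c,b}$ is a polynomial in $c$, so its coefficients belong to $\mathfrak g$. For $i\ne j$, the coefficient of $c_ic_j$ is $-1/M$ times the field whose $i$th and $j$th columns are
\[
\E\bigl[A\{\Psi_j(u_j\cdot z)\}\,\Psi_i'(u_i\cdot z)\,z\bigr]
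\quad\text{and}\quad
\E\bigl[A\{\Psi_i(u_i\cdot z)\}\,\Psi_j'(u_j\cdot z)\,z\bigr],
\]
and whose other columns vanish. Here $\Psi_i=\sigma(\cdot+b_i)$, and $A$ acts on the function of $z$ in braces. This field is bilinear in $(\Psi_i,\Psi_j)$, and $b_i,b_j$ are arbitrary. By Lemma~\ref{lem:dense} and (i), we may replace both $\Psi_i$ and $\Psi_j$ by the identity function.

Define the $k\times k$ matrix $\mathsf A$ by $\mathsf Au=\E[A\{u\cdot z\}\,z]$, and the $M\times M$ matrices $S^\pm_{ij}=e_ie_j^\top\pm e_je_i^\top$. We have shown that the linear field $W\mapsto\mathsf AWS^+_{ij}$ belongs to $\mathfrak g$.

The bracket of $W\mapsto\mathsf A^aWS$ and $W\mapsto\mathsf A^{a'}WS'$ is $W\mapsto\pm\mathsf A^{a+a'}W[S,S']$. For distinct $i,j,l$, which exist because $M\ge3$,
\[
[S^+_{il},S^+_{lj}]=S^-_{ij},\qquad[S^-_{il},S^+_{lj}]=S^+_{ij}.
\]
By induction, $\mathfrak g$ contains $\mathsf A^aWS^+_{ij}$ for all odd $a\ge1$, and $\mathsf A^aWS^-_{ij}$ for all even $a\ge2$.

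By \eqref{eq:coercive} and Assumption~\ref{as:latent}, $u\cdot\mathsf Au\ge(1-\bar\omega)\E(u\cdot z)^2>0$ for $u\neq0$. So the eigenvalues of $\mathsf A$ have positive real part, and its characteristic polynomial $\mathsf c(s)$ is coprime to $\mathsf c(-s)$. Choose a polynomial congruent to $1$ modulo $\mathsf c(s)$ and to $-1$ modulo $\mathsf c(-s)$. Its odd part $\mathsf p$ satisfies $\mathsf p(\mathsf A)=I$. The polynomial $\mathsf p^2$ is even, has no constant term, and also takes the value $I$ at $\mathsf A$.

Therefore $\mathfrak g$ contains $WS^+_{ij}$ and $WS^-_{ij}$, and hence $We_ie_j^\top$. The flow of this last field adds a multiple of column $i$ to column $j$. Such operations generate $SL_M(\R)$. By (iii), $\mathcal N$ is invariant under right multiplication by $SL_M(\R)$.

\paragraph{Step 3: $\mathcal N$ contains $E_\star^M$.}
Take $W\in\mathcal N$ of maximal rank, and let $E$ be its column space. Since $M>k$, the $SL_M(\R)$-orbit of $W$ consists of all matrices with column space $E$. These are dense in $E^M$ and $\mathcal N$ is closed, so $E^M\subset\mathcal N$.

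Given $u,u'\in E$, choose $W'\in E^M$ whose first two columns are $u,u'$ and whose other columns span $E$. This is possible because $M\ge k+2$. Follow $X_{c,b}$ from $W'$ with $c_3=\dots=c_M=0$. The last $M-2$ columns are only rescaled, so they continue to span $E$. The trajectory stays in $\mathcal N$, so by maximality of the rank the first column stays in $E$. Its initial velocity therefore lies in $E$. Remove the term $-\lambda u$, divide by $c_1$, and let $c_1\to0$. We obtain
\[
\E[A(V^\pi-f)(z)\,\psi(z)\,z]\in E\qquad\text{for }f=\tfrac{c_2}M\sigma(u'\cdot z+b_2),\quad\psi=\sigma'(u\cdot z+b_1).
\]
By linearity and Lemma~\ref{lem:dense}, $E$ is invariant. Thus $E_\star\subset E$ and $E_\star^M\subset\mathcal N$.

\paragraph{Step 4: one good noise path.}
Write $D=D(W,b)$ and choose $b^*$ with $D(\cdot,b^*)\not\equiv0$. Extend $D(\cdot,b^*)$ to $\R^{k\times M}$ by projecting the columns on $E_\star$. By Step 3, the extension is not in $\mathcal I$. So some piecewise constant control reaches a point $W$ with $D(W,b^*)\ne0$. By first waiting at $W=0$ with $c=0$, we can arrive at time exactly $t$.

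Fix the initial values of $(c,b)$. Approximate this control in $L^1[0,t]$ by uniformly bounded continuous paths that start at those values and end with $b=b^*$. By Gronwall's inequality, the resulting endpoints converge to $W$. Each such path, together with its trajectory of $W$, solves \eqref{eq:sde} for the continuous driving path defined by the first two equations of \eqref{eq:sde}.

Let $\Phi(\mathbf B)$ be the value of $D$ at time $t$ when the driving path is $\mathbf B\in C_0([0,t];\R^{2M})$. We have shown that $\Phi\not\equiv0$.

\paragraph{Step 5: almost every noise path.}
After subtracting $\sqrt{2\tau}\,\mathbf B$ from $(c,b)$, \eqref{eq:sde} becomes an ordinary differential equation. By continuous and analytic dependence on parameters, $\Phi$ is continuous in the sup norm and real-analytic on every finite-dimensional affine space of paths.

Use the L\'evy--Ciesielski expansion $\mathbf B=\sum_lZ_l\mathbf e_l$. The $Z_l$ are independent standard Gaussians, and the $\mathbf e_l$ have dense span in $C_0$. Let $\Omega_n$ be the event that the analytic function
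\[
(s_1,\dots,s_n)\mapsto\Phi\Bigl(\sum_{l\le n}s_l\mathbf e_l+\sum_{l>n}Z_l\mathbf e_l\Bigr)
\]
is not identically zero. This event depends only on $(Z_l)_{l>n}$. The zero set of a nonzero analytic function is Lebesgue-null, so $\PP(\Phi(\mathbf B)=0,\ \Omega_n)=0$. For every path $\mathbf B$, the dense set $\mathbf B+\spn\{\mathbf e_l\}$ meets the nonempty open set $\{\Phi\ne0\}$. Hence $\bigcup_n\Omega_n$ has probability one, and $\Phi(\mathbf B)\ne0$ almost surely. This holds for all initial values of $(c,b)$.

For the last assertion of the lemma, take $D$ to be a maximal minor of $W$ in a basis of $E_\star$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

We have
\[
\|V(\cdot;\theta_N)-V_{\vartheta(T)}\|\le C\bigl(1+|c(T)|\bigr)\Bigl(|\vartheta_N-\vartheta(T)|+\sum_i|v_{i,N}|\Bigr).
\]
By Lemma~\ref{lem:track}, it therefore suffices to prove the claim for \eqref{eq:sde}, with $\epsilon/2$ in place of $\epsilon$. Write $E=E_\star$. Let $\mathcal V\subset\F_E$ be the span of the features $\sigma_i$ at the end of the second stage.

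\paragraph{The features approximate $V_\star$.}
Fix $\epsilon'>0$. Choose an odd $L$ and a polynomial $f$ in $z_E$ of degree at most $L$ with $\|f-V_\star\|\le\epsilon'$. Let $M\ge\binom{k+1+L}{L}$, which is at least $k+2$. Put $\tilde u_i=(u_i(T_1),b_i(T_1))$ and $\tilde z=(z_E,1)$.

Apply Lemma~\ref{lem:fill} to the Vandermonde determinant for polynomials of degree at most $L$ on $E\times\R$. Almost surely, every linear functional on these polynomials is a combination of evaluations at the $\tilde u_i$. The monomials of degree exactly $L$ in $\tilde z$ are the monomials of degree at most $L$ in $z_E$. By matching coefficients, we can therefore find numbers $\mathsf a_i$ such that, for all $z$,
\[
\sum_i\mathsf a_i(\tilde u_i\cdot\tilde z)^j=0\quad(j<L),\qquad\sum_i\mathsf a_i(\tilde u_i\cdot\tilde z)^L=f(z).
\]
The second stage multiplies each $\tilde u_i$ by $s=e^{-T_2}$. By Taylor's theorem, uniformly on $\mathcal Z$,
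\[
\sum_i\mathsf a_i\,\sigma(s\,\tilde u_i\cdot\tilde z)=\frac{\sigma^{(L)}(0)}{L!}s^Lf(z)+O(s^{L+1}).
\]
All odd derivatives of $\tanh$ at zero are nonzero, so $\dist(f,\mathcal V)\to0$ almost surely as $T_2\to\infty$. Choose $T_2$ so that $\dist(V_\star,\mathcal V)\le2\epsilon'$ with probability at least $1-\epsilon/4$.

Suppose instead that $\mathcal Z$ is finite and $M\ge\max\{k+2,|\mathcal Z|\}$. The Gram determinant of the first $\dim\F_E$ features is analytic, and it is not identically zero by Lemma~\ref{lem:dense}. Lemma~\ref{lem:fill} then gives $\mathcal V=\F_E$ almost surely, with $T_2=0$.

\paragraph{The output layer converges.}
Let $\mathsf Kg=M^{-1}\sum_i\langle g,\sigma_i\rangle\sigma_i$. This operator is positive definite on $\mathcal V$ and vanishes on $\mathcal V^\perp$. In the third stage, $e=V_\vartheta-V_{\mathcal V}\in\mathcal V$ satisfies $\dot e=-\mathsf KAe$. With the inverse taken on $\mathcal V$,
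\[
\frac d{dt}\langle e,\mathsf K^{-1}e\rangle=-2\langle e,Ae\rangle\le-2(1-\bar\omega)\|e\|^2 .
\]
Since $\mathcal V$ is finite-dimensional, $e\to0$. Choose $T_3$ so that $\|e\|\le\epsilon/4$ at the final time with probability at least $1-\epsilon/4$. Proposition~\ref{prop:gal} gives $\|V_{\mathcal V}-V_\star\|\le2\epsilon'(1+\bar\omega)/(1-\bar\omega)$, which is at most $\epsilon/4$ when $\epsilon'$ is small. \qed

\section{Proofs for the Comparison of Targets}

\subsection{Proof of Theorem~\ref{thm:trace}}

For a subspace $E$, put $\widehat E=\{u:u\cdot z\in\F_E\}$. Then $E\subset\widehat E$ and $\F_{\widehat E}=\F_E$, so $\widehat E$ is invariant whenever $E$ is. Each $\widehat E$ is determined by a partition of $\mathcal Z$, so there are finitely many of them.

For a given $\widehat E$, invariance is a system of polynomial equations in $\ell$. It holds either for finitely many $\ell$ or for all $\ell$. Discard the finitely many values that arise in the first case. For any remaining $\ell$, the space $\widehat E$ built from its $E_\star$ is invariant for every trace parameter. Comparing coefficients,
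\[
\E\bigl[P^j(I-\gamma P)(V^\pi-f)(z)\,\psi(z)\,z\bigr]\in\widehat E\qquad(j<H,\ \ f,\psi\in\F_{\widehat E}).
\]
By the Cayley--Hamilton theorem and the invertibility of $I-\gamma P$, the operators $P^j(I-\gamma P)$ with $j<H$ span all polynomials in $P$. The operator $A$ of any target is such a polynomial. Hence $\widehat E$ is invariant for that target and contains its smallest invariant subspace. \qed

\subsection{Proof of Theorem~\ref{thm:hierarchy}}

Use the chain of Section~\ref{sec:example}. The left sides of \eqref{eq:chain} are parities of disjoint sets of coordinates. Under the uniform law, the right sides are independent uniform bits. So the uniform law is stationary, and $\E[zz^\top]=I$. The bit $\phi_0=g_m$ is fresh at every step, so the chain forgets its initial state after finitely many steps and is ergodic.

Place $p,q,o$ in the first three coordinates of $x$, and the other latent coordinates at uniformly random distinct positions. Fill the remaining positions with independent signs. Then Assumptions~\ref{as:latent} and~\ref{as:noise} hold for every placement.

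\paragraph{Part (a).}
Write $E=E_\star$. By \eqref{eq:value}, $AV^\pi$ is the sum of a constant, $(p+2q+4o)/14$ and a multiple of $\chi$. Condition \eqref{eq:inv} with $f=0$ and $\psi=1$ shows that $p+2q+4o\in\F_E$. This number determines $(p,q,o)$, so $p,q,o,g_0\in\F_E$.

On $\spn\{g_0,\dots,g_m\}$, let $\mathsf N$ be the shift $g_i\mapsto g_{i+1}$ with $g_m\mapsto0$, and let $\mathsf L=\sum_{i\ge1}\omega_{i(J+1)}\mathsf N^i$. We have $P\phi_{j+1}=\phi_j$ and $P\phi_0=0$. Block parities are orthogonal to all coordinates because $m\ge2$. So for $f$ in this span, $\E[(f-Af)(z)\,z]$ is the coefficient vector of the linear function $\mathsf Lf$.

If also $f\in\F_E$, this vector lies in $E$ by \eqref{eq:inv} and \eqref{eq:centered}, and so $\mathsf Lf\in\F_E$. Since $\omega_{J+1}>0$, the functions $\mathsf Lg_0,\dots,\mathsf L^mg_0$ form a triangular basis of $\spn\{g_1,\dots,g_m\}$. Thus every $g_i$ belongs to $\F_E$. So do $\chi$ and $V^\pi$, and Corollary~\ref{cor} applies.

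\paragraph{Part (b).}
We may assume $d\ge2k+3$. Let $\mathbf X=(x_0,\dots,x_J,o(z_{J+1}))$. We first check that the law of a $J$-window sample given $\mathbf X$ does not depend on the placement.
\begin{itemize}
\item The actions are independent of the states.
\item The value $V^\pi(x_0)$ and the rewards up to time $J$ are functions of the actions and the visible bits in $\mathbf X$, since $\chi(z_0)=o(z_1)$.
\item The reward at time $J+1$ reveals either $o(z_{J+1})$ or an independent uniform bit.
\item For $n\ge J+2$, the revealed bit is uniform given $\mathbf X$, the actions and the earlier rewards. Indeed, each of $p(z_n)$ and $q(z_n)$ is uniform given the past. The bit $o(z_n)$ contains the factor $g_m(z_{n-1})$, which is independent of the earlier states and of the other coordinates of $z_{n-1}$.
\end{itemize}
Every query is therefore equivalent to a query $\varphi(\mathbf X)$ with $|\varphi|\le1$.

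The density of $\mathbf X$ with respect to the uniform law is the sum of the characters in the group $\mathcal C$ generated by
\[
\phi_j(z_n)\,\phi_{j+1}(z_{n+1})\quad(j<\Lambda,\ n<J),\qquad\chi(z_n)\,o(z_{n+1})\quad(n\le J).
\]
We claim that each nontrivial element of $\mathcal C$ involves at least $m$ of the non-visible latent coordinates. Suppose it uses a generator of the first kind. Along a diagonal on which $j-n$ is constant, a maximal run of such generators telescopes to $\phi_j(z_n)\phi_{j+l}(z_{n+l})$ with $1\le l\le J$. At most one of $j$ and $j+l$ is divisible by $J+1$, so one endpoint is a block of $m$ coordinates. It does not cancel, since different runs have different endpoints and generators of the second kind contain no blocks. If only generators of the second kind are used, then all of $g_1,\dots,g_m$ appear at some time. This proves the claim.

The rest is the usual Fourier argument \citep{blum}. Under the random placement, each nontrivial character in $\mathcal C$ is uniformly distributed on an orbit of size at least $\binom{d-3}m$. By Parseval's identity, the corresponding Fourier coefficient of $\varphi$ has mean square at most $\binom{d-3}m^{-1}$. By Chebyshev's inequality, the true and the uniform expectations of $\varphi$ differ by more than $\varsigma$ with probability at most $|\mathcal C|^2\varsigma^{-2}\binom{d-3}m^{-1}$.

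Let the oracle return the uniform expectation whenever that answer is valid. Fix the learner's randomness and consider the run in which every answer is the uniform expectation. Its queries and its output $\widehat V$ do not depend on the placement. It agrees with the actual run except with probability $Cn_q\varsigma^{-2}d^{-m}$.

If $\|\widehat V-V^\pi\|\le\gamma/7$, then $\|\widehat V\|\le2/(1-\gamma)$ and $\langle\widehat V,\chi\rangle\ge\gamma/7$ by \eqref{eq:value}. By Bessel's inequality, a fixed $\widehat V$ meets these two conditions for a bounded number of characters $\chi$. This event has probability at most $Cd^{-m}$. \qed

\section{Soft Q-Learning}

\begin{proof}[Proof of Theorem~\ref{thm:q}]
Condition \eqref{eq:qinv} says that
\begin{equation}\label{eq:qinv2}
\E\bigl[\bigl(r\,\psi(z_E,a)+f(z_E,a,z'_E)\bigr)z\bigr]\in E\qquad\text{for all functions }\psi,f .
\end{equation}
The iteration in Proposition~\ref{prop:inv} therefore produces a smallest such subspace.

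\emph{Averaging and tracking.}
Take $\zeta=(r,a,z,z')$, with the discrete metric on actions. Log-sum-exp is $1$-Lipschitz in the sup norm, so \eqref{eq:bounds}, \eqref{eq:lip} and the Lipschitz bound in $\zeta$ remain true. The proofs of Lemmas~\ref{lem:track} and~\ref{lem:avg} use nothing else about $\delta$. The frozen copy of the output weights is an extra parameter that obeys the same bounds. It changes at only $n_p$ steps, and the blocks affected by these steps contribute $O(\eta)$. The Gronwall comparison is then made period by period.

\emph{The obstruction.}
Suppose all $u_j$ lie in $E=E_\star^Q$ and the distractors are fixed. Then $\delta\,c_i(a)\sigma'(s_i)$ has the form $r\psi+f$ in \eqref{eq:qinv2}, so the mean drift of $u_i$ lies in $E$. The rest of Appendix~\ref{app:lower} is unchanged.

\emph{General position.}
We verify Lemma~\ref{lem:fill} for $E_\star^Q$. The drift is still analytic, so Steps 1, 4 and 5 are unchanged. If each $c_i$ is constant across actions, then $X_{c,b}$ is the TD(0) field of the behavior policy with reward $r+\gamma\beta\log|\mathcal A|$. Step 2 needs only these fields, so it also applies.

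In Step 3, let $c_2$ be constant across actions, and let $c_1$ be $s$ times the indicator of an action $\bar a$. Divide by $s$ and let $s\to0$. By linearity and Lemma~\ref{lem:dense},
\[
\E\bigl[\bigl(r+\gamma\beta\log|\mathcal A|+\gamma f(z')-f(z)\bigr)\mathbf 1\{a=\bar a\}\,\psi(z)\,z\bigr]\in E\qquad(f,\psi\in\F_E).
\]
Varying a constant $f$ gives $\E[\mathbf 1\{a=\bar a\}\psi(z)z]\in E$ for all $\psi\in\F_E$. Then $f=0$ gives the first condition in \eqref{eq:qinv}, and general $f$ gives the second. So $E\supset E_\star^Q$, as Step 3 requires.

\emph{The final stage.}
As in the finite case of Theorem~\ref{thm:upper}, the features at time $T_1$ almost surely span $\F_{E_\star^Q}$. During a period with frozen copy $\bar Q$, the latent dynamics are the gradient flow of $\|Q-\mathcal T_\beta\bar Q\|^2$ over the output weights, up to a constant factor. They converge exponentially to $\Pi_\star\mathcal T_\beta\bar Q$, at a rate that depends only on the features.

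For fixed $n_p$, the final predictor thus tends to $(\Pi_\star\mathcal T_\beta)^{n_p}Q_{\vartheta(T_1)}$ almost surely as $T_p\to\infty$. Conditional expectation does not increase the sup norm, so these iterates tend to $Q_\star$ as $n_p\to\infty$ \citep[cf.][]{gordon}. Choose $n_p$, then $T_p$, and then $h_0$ by Lemma~\ref{lem:track}.

Finally, $Q_\star=Q_\beta^*$ exactly when $\Pi_\star Q_\beta^*=Q_\beta^*$, which gives the criterion.
\end{proof}

\end{document}
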